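\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}

\def\RR{{\mathbb{R}}}
\DeclareMathOperator{\Ima}{Im}

\title[How to round a fractional cake division]{How to round a fractional cake division:\\ a short proof of the Ch\`eze--Amodei bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a cake shared by $n$ players whose preferences are non-atomic probability measures. Ch\`eze and Amodei proved, with an explicit bound, that positive target shares can be perturbed in any direction compatible with the total masses and with the linear relations between the measures. We give a short and self-contained proof of their theorem, with the same bound.\\
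One formula gives a fractional division with the required values, and a greedy procedure rounds it to a partition. The rounding uses only a system of $n$ linear equations in $n+1$ unknowns and dominated convergence. Neither Lyapunov's theorem nor the theorem of Dvoretzky, Wald and Wolfowitz is assumed, and no weak compactness is needed.
\end{abstract}

\maketitle

\section*{Introduction}

A cake is a measurable space $X$, to be shared by $n$ players. Player $i$ evaluates its subsets with a probability measure $\mu_i$. We assume throughout that $\mu_i$ is \emph{non-atomic}: a set of positive $\mu_i$-measure can always be split into two sets of positive $\mu_i$-measure. All sets and functions are taken to be measurable. A partition $X=\sqcup_{j=1}^n X_j$ gives $X_j$ to player $j$, and $\big(\mu_i(X_j)\big)$ is called its \emph{sharing matrix}.

Many notions of fairness are conditions on this matrix. Here are two of them:
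\begin{itemize}
\item Exact division: every entry is $1/n$.
\item Super envy-free division: the diagonal entries are larger than $1/n$ and the other entries are smaller than $1/n$.
\end{itemize}
The first always exists \cite{DS}, and the second exists exactly when the measures are linearly independent \cite{Bar1}. The next notion, studied by Barbanel \cite{Bar2,Bar3} and named in \cite{CA}, prescribes all the deviations from given shares.

\begin{Def}
Let $p=(p_1,\ldots,p_n)$ be a probability vector and let $K=(k_{ij})$ be a real $n\times n$ matrix with zero row sums. A partition is \emph{hyper envy-free} for $K$ and $p$ if, for some $\delta>0$,
$$\mu_i(X_j)=p_j+\delta k_{ij}\quad\text{for all } i,j.$$
\end{Def}

Barbanel showed that such a partition exists when the $p_j$ are positive and the columns of $K$ obey the linear relations between the measures. Under the same assumptions, Ch\`eze and Amodei \cite[Theorem 14]{CA} found an explicit range of admissible $\delta$, in terms of the Gram matrix $G$ of the densities. Their proof calls twice on the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}. The first call gives a partition with sharing matrix $G$. The second cuts its pieces again according to a stochastic matrix, following an idea of Webb \cite{Webb}.

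The theorem of \cite{DWW} is a form of Lyapunov's convexity theorem, whose standard short proof, by Lindenstrauss \cite{Lin}, rests on the Banach--Alaoglu and Krein--Milman theorems. So we ask: \emph{how much of this machinery does the bound need?}

We prove the whole theorem of Ch\`eze and Amodei without it, by making two changes. First, we apply the stochastic matrix directly to the densities. This removes the intermediate partition and the second cutting. Second, we round the resulting fractional division greedily, by shrinking the sets on which the players hold a positive fraction. From measure theory we need only the Radon--Nikodym theorem, which is required to define $G$, and dominated convergence.

The matrix $G$, the bound, and the identification of $\ker G$ with the relations between the measures all come from \cite{CA}. The rounding statement is that of \cite{DWW}, and we prove it in full. Perturbing by a function that all the measures ignore is the device of \cite{Lin}. Pushing such a perturbation until a coordinate vanishes, and then repeating, is familiar in finite dimension from Carath\'eodory's theorem and from Beck and Fiala \cite{BF}; see \cite{MS} for a recent use of finite rounding in cake cutting. Here this iteration takes the place of the extreme point in Lindenstrauss's argument. Lyapunov's theorem has many other proofs, see e.g.\ \cite{Art,Ross,MN}, and we make no claim of priority over that literature for the rounding argument taken alone.

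Section \ref{sec:tools} explains how to round a fractional division. Section \ref{sec:main} proves the theorem of Ch\`eze and Amodei, and then observes that the same proof can reach values of $\delta$ beyond their bound.

\section{The rounding tools}\label{sec:tools}

We put $\mu=\mu_1+\cdots+\mu_n$, and we write $\chi_A$ for the indicator function of a set $A$.

\begin{Def}
A \emph{fractional division} is a family $\eta=(\eta_1,\ldots,\eta_n)$ of non-negative functions on $X$ with sum $1$. Its \emph{matrix} and its \emph{size} are
$$M(\eta)=\Big(\int_X\eta_j\,d\mu_i\Big)_{ij},\qquad s(\eta)=\sum_{j=1}^n\mu\big(\{\eta_j>0\}\big).$$
A fractional division $\theta$ is a \emph{reduction} of $\eta$ if $M(\theta)=M(\eta)$ and each $\theta_j$ vanishes wherever $\eta_j$ does.
\end{Def}

When two players share $n+1$ disjoint pieces, an exchange between them lowers the size. The gain depends only on the measures of the pieces, and not on the fractions that the two players hold.

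\begin{Lem}\label{lem:exchange}
Let $\eta$ be a fractional division and let $j\neq l$. Suppose that $\eta_j$ and $\eta_l$ are both positive on disjoint sets $A_0,\ldots,A_n$, each of $\mu$-measure at least $m$. Then $\eta$ has a reduction of size at most $s(\eta)-m/2$.
\end{Lem}

\begin{proof}
Let $w=\min(\eta_j,\eta_l)$. The $n$ equations
$$\sum_{a=0}^n t_a\int_{A_a}w\,d\mu_i=0,\qquad i=1,\ldots,n,$$
have a non-zero solution $(t_0,\ldots,t_n)$. Dividing by an entry of largest absolute value and renumbering the sets, we may assume that $t_0=1$ and $|t_a|\leq 1$ for all $a$.

The function $h=w\sum_a t_a\chi_{A_a}$ satisfies $|h|\leq w$ and $\int_X h\,d\mu_i=0$ for all $i$. We therefore get two reductions of $\eta$ by replacing $(\eta_j,\eta_l)$ with
$$(\eta_j-h,\ \eta_l+h)\qquad\text{or}\qquad(\eta_j+h,\ \eta_l-h).$$
At each point of $A_0$ we have $h=w$, so $\eta_j-h$ or $\eta_l-h$ vanishes there. Hence the sizes of the two reductions add up to at most $2s(\eta)-\mu(A_0)$, and one of them is at most $s(\eta)-m/2$.
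\end{proof}

We now take reductions again and again, each one nearly as small as possible.

\begin{Thm}[Dvoretzky, Wald, Wolfowitz]\label{thm:round}
For every fractional division $\eta$, the matrix $M(\eta)$ is a sharing matrix.
\end{Thm}

\begin{proof}
Let $\eta^0=\eta$. Given $\eta^k$, choose a reduction $\eta^{k+1}$ of it whose size is within $2^{-k}$ of the infimum over all reductions of $\eta^k$. (There is at least one, namely $\eta^k$.) Put
$$X_j=\{x\in X:\ \eta^k_j(x)>0\text{ for all }k\}.$$
If $x\notin X_j$, then $\eta_j^k(x)=0$ for all large $k$. Since $\sum_j\eta^k_j=1$, the sets $X_j$ cover $X$.

Suppose that $\mu(X_j\cap X_l)>0$ for some $j\neq l$. Then $\mu_i(X_j\cap X_l)>0$ for some $i$. By non-atomicity, $X_j\cap X_l$ splits into sets $A_0,\ldots,A_n$ of positive $\mu_i$-measure, so that $m=\min_a\mu(A_a)>0$. Lemma \ref{lem:exchange} applies to every $\eta^k$ with these same sets, and gives
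$$s(\eta^{k+1})\leq s(\eta^k)-m/2+2^{-k}\quad\text{for all }k.$$
This is impossible, because sizes are finite and non-negative.

Thus $\mu$-almost every $x$ lies in exactly one of the sets $X_j$. At such a point, $\eta^k_j(x)=\chi_{X_j}(x)$ for all $j$ and all large $k$. By dominated convergence,
$$\mu_i(X_j)=\lim_{k\to\infty}\int_X\eta_j^k\,d\mu_i=M(\eta)_{ij}.$$
The overlaps are null sets. We leave each of their points in the first $X_j$ that contains it, and we obtain the required partition.
\end{proof}

\section{Hyper envy-free divisions with an explicit bound}\label{sec:main}

\subsection{The theorem of Ch\`eze and Amodei}

Let $f_i=d\mu_i/d\mu$. These densities are non-negative and have sum $1$ almost everywhere; after a change on a null set, this holds everywhere. Their Gram matrix is
$$G=(g_{ij}),\qquad g_{ij}=\int_X f_if_j\,d\mu=\int_X f_j\,d\mu_i.$$
As $G$ is symmetric, its Moore--Penrose pseudo-inverse $G^+$ is obtained by inverting its non-zero eigenvalues. So $GG^+=G^+G$ is the orthogonal projection onto $\Ima G=(\ker G)^\perp$.

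We write $e=(1,\ldots,1)^T$. A matrix $S$ is \emph{row stochastic} if its entries are non-negative and $Se=e$.

\begin{Def}
A real $n\times n$ matrix $K$ is \emph{proper} if $Ke=0$, and if $\lambda^TK=0$ for every $\lambda\in\RR^n$ such that $\sum_i\lambda_i\mu_i=0$.
\end{Def}

\begin{Thm}[Ch\`eze, Amodei]\label{thm:main}
Let $p_1,\ldots,p_n$ be positive with sum $1$, let $P$ be the $n\times n$ matrix all of whose rows equal $p=(p_1,\ldots,p_n)$, and let $K$ be proper. Let $\delta$ be a real number with
$$0\leq\delta\leq\mathcal B:=\frac{\min_j p_j}{\max_{ij}|(G^+K)_{ij}|},$$
where $\mathcal B=+\infty$ if the denominator is zero. Then:
\begin{enumerate}
\item The matrix $S=G^+(P+\delta K)$ is row stochastic.
\item $GS=P+\delta K$.
\item $P+\delta K$ is a sharing matrix. For $\delta>0$, the corresponding partition is hyper envy-free for $K$ and $p$.
\end{enumerate}
\end{Thm}

\begin{proof}
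(1) Since $\sum_jf_j=1$, we have $Ge=e$. Hence $e\in\Ima G$ and $G^+e=G^+Ge=e$. The columns of $P$ are multiples of $e$, so $GP=G^+P=P$ and
$$S=P+\delta\,G^+K.$$
The entries of this matrix are non-negative because $\delta\leq\mathcal B$, and $Se=e$ because $Pe=e$ and $Ke=0$.

(2) If $G\lambda=0$, then $\int_X(\sum_i\lambda_if_i)^2d\mu=\lambda^TG\lambda=0$. Thus $\sum_i\lambda_i\mu_i=0$, and so $\lambda^TK=0$. The columns of $K$ therefore lie in $(\ker G)^\perp$. This gives $GG^+K=K$ and $GS=P+\delta K$.

(3) Consider the row vector
$$(\star)\qquad \eta(x)=\big(f_1(x),\ldots,f_n(x)\big)\,S.$$
It is a convex combination of the rows of $S$, so $\eta$ is a fractional division by (1). Integrating $(\star)$ against $\mu_i$ gives the $i$-th row of $GS$. Hence $M(\eta)=P+\delta K$ by (2), and Theorem \ref{thm:round} finishes the proof.
\end{proof}

\subsection{Beyond the bound}

Since we no longer cut an intermediate partition according to $S$, this matrix may have negative entries. Only the functions in $(\star)$ have to be non-negative.

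\begin{Cor}\label{cor:range}
Let $p$, $P$ and $K$ be as in Theorem \ref{thm:main}, and put
$$u=(u_1,\ldots,u_n)=(f_1,\ldots,f_n)\,G^+K.$$
If $\delta\geq0$ and $p_j+\delta u_j\geq 0$ on $X$ for all $j$, then $P+\delta K$ is a sharing matrix. This condition holds in particular for $0\leq\delta\leq\mathcal B$.
\end{Cor}

\begin{proof}
The identities $S=P+\delta G^+K$, $Se=e$ and $GS=P+\delta K$ were obtained without the bound on $\delta$. So $(\star)$ reads $\eta=p+\delta u$, its coordinates have sum $1$, and $\int_X\eta_j\,d\mu_i=p_j+\delta k_{ij}$. The hypothesis makes $\eta$ a fractional division, and Theorem \ref{thm:round} applies. The last assertion follows from $|u_j|\leq\max_{il}|(G^+K)_{il}|$.
\end{proof}

\begin{Ex}
We return to the data of \cite[Examples 18 and 19]{CA}. On $X=[0,1]$, the measures $\mu_1$, $\mu_2$, $\mu_3$ are uniform on $I=[0,1/10]$, on $J=(1/10,1]$ and on $X$ respectively. Up to a factor, their only relation is $\mu_1+9\mu_2=10\mu_3$. Take $p=(1/3,1/3,1/3)$ and the proper matrix
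$$K=\begin{pmatrix}1&0&-1\\ -1/3&1/9&2/9\\ -1/5&1/10&1/10\end{pmatrix}.$$
For these data $\mathcal B=455/1536\approx0.296$, see \cite[Remark 20]{CA}.

The densities, and hence $u$, can be taken constant on $I$ and on $J$. Since $\int_Xu_j\,d\mu_i=(GG^+K)_{ij}=k_{ij}$, the vector $u$ equals the first row of $K$ on $I$ and the second row on $J$. Corollary \ref{cor:range} thus covers $0\leq\delta\leq1/3$. No larger value is possible, because $\mu_1(X_3)=1/3-\delta$. In \cite{CA}, the values between $\mathcal B$ and $1/3$ are reached by solving a separate linear system.
\end{Ex}

\section*{Conclusion}

The theorem of Ch\`eze and Amodei follows from one formula and one exchange. The Gram matrix provides the fractional division $p+\delta u$, and repeated exchanges between two players on $n+1$ pieces turn it into a partition. In the example above, this fractional division attains the largest possible $\delta$. We do not claim that it does so in general, which suggests a question:

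\emph{For which measures does Corollary \ref{cor:range} give the exact range of $\delta$, for every positive $p$ and every proper $K$?}

\end{document}
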